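\documentclass[final,leqno]{siamltex1213}

\usepackage[numbers]{natbib}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\dv}{\nabla\cdot}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\pa}{\mathbf{a}}
\newcommand{\pb}{\mathbf{b}}
\newcommand{\pc}{\mathbf{c}}
\newcommand{\pp}{\mathbf{p}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Xh}{\mathbf{X}_h}

\title{Worst-case hardness of two-field magma/mantle systems on
  quadratic tetrahedra at large bulk viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The two-field equations of coupled magma/mantle dynamics contain a
  grad-div term whose weight $\alpha$ grows without bound as the
  porosity vanishes. Multigrid preconditioners deteriorate in this
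  limit. We show that, for $P^2$--$P^1$ elements on general tetrahedral
  meshes, the difficulty lies in the discrete problem itself, even with
  constant coefficients on a cube. Given any $q\times q$ matrix $A$
  with entries $0,\pm1$ and at most three nonzeros in each row and
  column, we construct a shape-regular, quasi-uniform mesh with
  $N=O(q^{3/2})$ cells on which, for $\alpha\ge h^{-2}$, a restriction
  of the solution operator is spectrally equivalent to
  $(I+\alpha h^2A^TA)^{-1}$. A solver for these meshes that costs
  $N^{\gamma}$ operations with $\gamma<4/3$, up to logarithms of $N$
  and $\alpha$, would therefore solve all sparse integer systems with
  polynomially bounded entries and condition number in a subquadratic
  number of operations. On graded meshes there is a reduction of linear
  size from dense systems with entries $0,\pm1$. The same results hold
  for homogeneous, nearly incompressible elasticity with ten-node
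  tetrahedra. They are worst-case results: the meshes are designed for
  the purpose, and $\alpha$ grows with~$N$.
\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{{\footnotesize HARDNESS OF TWO-FIELD MAGMA/MANTLE SYSTEMS}}%
{{\footnotesize HARDNESS OF TWO-FIELD MAGMA/MANTLE SYSTEMS}}

\section{Introduction}

This paper is concerned with the cost of solving the discretized
equations of \citet{McKenzie:1984} for partially molten rock. In that
model a viscous solid matrix creeps, and it compacts or dilates as melt
leaves or enters its pores. Resistance to compaction is measured by a
bulk viscosity, which becomes arbitrarily large relative to the shear
viscosity as the porosity tends to zero. When the unknowns are the
matrix velocity and the melt pressure, the bulk viscosity multiplies a
grad-div term in the momentum equation.

\citet{Rhebergen:2014} gave a block preconditioner for this two-field
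system whose performance does not depend on the mesh size, but found
that its multigrid version slows down as the weight $\alpha$ of the
grad-div term increases. In \citep{Rhebergen:2015} the same authors
avoided the term by adding the compaction pressure as a third unknown,
and obtained much lower iteration counts at large $\alpha$. Their remedy
changes the discrete problem. It leaves open whether the change is
necessary, or whether a better smoother, a better coarse space or a
different algorithm altogether could solve the two-field system at a
cost that is optimal in the problem size and uniform in $\alpha$. The
same question arises for nearly incompressible elasticity and for
grad-div stabilised Stokes flow.

Positive answers are known for particular elements and meshes. The
theory of \citet{Schoberl:1999} and \citet{Lee:2007} yields uniform
multigrid methods when the kernel of the penalised term can be split
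into locally supported fields. It has been applied to elements of high
degree in the plane \citep{Lee:2009} and to macro elements
\citep{Farrell:2022}, and black-box algebraic methods for such problems
continue to be developed \citep{Krzysik:2026}. In the other direction,
\citet{Kyng:2017} proved that truss stiffness matrices are as hard to
solve with as general sparse matrices. Their trusses are not well-shaped
meshes, and faster algorithms exist for trusses that are
\citep{Kyng:2018}. None of these results settles the case of quadratic
velocities on unstructured tetrahedra, which is the discretization used
for the subduction zone computations of \citep{Rhebergen:2015}.

We prove that, for this discretization, an optimal and $\alpha$-uniform
solver would be a fast solver for general linear systems. The domain is
a cube, the coefficients are constant, and the solver need only attain a
fixed relative tolerance in the energy norm. Any nonsingular integer
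system with $m$ nonzeros, and with entries and condition number
polynomial in $m$, reduces to logarithmically many two-field solves on a
shape-regular, quasi-uniform mesh with $N=O((m\log m)^{3/2})$ cells. If
graded meshes are admitted, any polynomially conditioned dense system of
order $q$ with entries $0,\pm1$ reduces to solves with $N=O(q^2)$. In
both cases $\alpha$ is polynomial in $N$. Up to logarithmic factors, a
cost of $N^{\gamma}$ with $\gamma<4/3$ would thus give a subquadratic
sparse solver, and a linear cost would give a dense solver with $q^2$
operations. To our knowledge neither is available. The three-field
system, by contrast, can be solved on the same meshes at nearly linear
cost by known methods.

The reductions rest on one local fact. Divide an octahedron into eight
tetrahedra from a suitable off-centre point. Then every continuous,
piecewise quadratic, divergence-free field bends two opposite edges out
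of their plane by the same amount. As $\alpha\to\infty$ the octahedron
therefore acts as a pin-jointed bar, and a mesh can conceal a truss that
performs arithmetic. The encoding of linear equations in trusses is due
to \citep{Kyng:2017}, and related synthesis results for spring networks
are in \citep{Guevara:2011}. What is new here is that such trusses occur
within a standard discretization of a homogeneous material. The
construction also gives two unconditional results on specially built
quasi-uniform meshes. Subspace correction with local smoothers can
require a coarse space of dimension at least $cN^{2/3}$ to be uniform in
$\alpha$, and the inf-sup constant of quadratic Scott--Vogelius elements
can be as small as $\exp(-cN^{2/3})$.

The paper proceeds as follows. Sections~\ref{s:equations}
and~\ref{s:discrete} give the equations, their discretization and the
notion of a solver. Section~\ref{s:trusses} shows how a mesh can contain
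a truss, and Section~\ref{s:embedding} uses this to embed a matrix in
the two-field system. The consequences for solvers are proved in
Section~\ref{s:solvers}, and Section~\ref{s:conclusions} discusses their
scope.

\section{Governing equations}
\label{s:equations}

Let $\Omega=(0,1)^3$. We take unit shear viscosity, a constant bulk
viscosity $\zeta\ge1/3$ and a constant permeability $k\ge0$, and put
$\alpha=\zeta-1/3$. The non-dimensional equations for the matrix
velocity $\uu$ and the pressure $p$ are \citep{Rhebergen:2015}
\begin{subequations}
  \label{eq:pde}
  \begin{align}
    -\dv\mathbf{D}\uu-\alpha\nabla(\dv\uu)+\nabla p&=\mathbf{f},
    \label{eq:pde-a}\\
    \dv\uu-\dv\big(k(\nabla p-\ee_3)\big)&=0,
  \end{align}
\end{subequations}
where $\mathbf{D}\uu$ is the symmetric part of $\nabla\uu$ and $\ee_3$
is the vertical unit vector. The velocity and the normal melt flux
vanish on $\partial\Omega$. For $k=0$ this is the Stokes problem with a
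grad-div term. With the pressure omitted, \eqref{eq:pde-a} is linear
elasticity with Lam\'e constants $1/2$ and $\alpha$. The three-field
formulation treats $p_c=-\zeta\dv\uu$ as a further unknown.

\section{Discrete formulation}
\label{s:discrete}

Consider a conforming mesh of $\Omega$ with $N$ tetrahedra, each of
which has a vertex in the interior of $\Omega$. By a \emph{quadratic
field} we mean a continuous, piecewise quadratic vector field. Let $\Xh$
be the space of quadratic fields that vanish on $\partial\Omega$, and
let $M_h$ be the space of continuous, piecewise affine functions with
zero mean. On shape-regular meshes this pair is uniformly inf-sup stable
\citep{Boffi:1997}. Define
\begin{gather*}
  a_\alpha(\uu,\vv)=\int_\Omega\mathbf{D}\uu:\mathbf{D}\vv
  +\alpha(\dv\uu)(\dv\vv)\,dx,\\
  b(p,\vv)=-\int_\Omega p\,\dv\vv\,dx,\qquad
  c(p,r)=\int_\Omega k\nabla p\cdot\nabla r\,dx,
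\end{gather*}
and let $K_\alpha$, $G$ and $C_k$ be the corresponding matrices. We
identify finite element functions with their vectors of nodal values.
The two-field system is
\begin{equation}
  \label{eq:system}
  \begin{bmatrix}K_\alpha&G^T\\G&-C_k\end{bmatrix}
  \begin{bmatrix}\uu\\p\end{bmatrix}
  =\begin{bmatrix}f\\g\end{bmatrix}.
\end{equation}

We write $\|\cdot\|$ for the $L^2$ norm, $|\cdot|$ for the Euclidean
norm and its matrix norm, $|x|_M^2=x^TMx$ and
$\|\vv\|_\alpha^2=a_\alpha(\vv,\vv)$. The notation $X\lesssim Y$ means
that $X\le CY$ with an absolute constant $C$. Inequalities between
symmetric matrices refer to their quadratic forms. Integration by parts
gives Korn's inequality,
\begin{equation}
  \label{eq:korn}
  \tfrac12\|\nabla\vv\|^2\le\|\mathbf{D}\vv\|^2\le\|\nabla\vv\|^2
  \qquad\forall\vv\in\Xh.
\end{equation}

By \emph{the velocity for the load $f$} we mean the component $\uu$ of
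the solution of \eqref{eq:system} with $g=0$. All statements below hold
for every $k\ge0$, with the same constants. They also hold, with the
same proofs, if the velocity is instead defined by $K_\alpha\uu=f$. A
\emph{solver with tolerance $\varepsilon_0$} is any algorithm that,
given the mesh, $\alpha$ and an arbitrary load $f$, returns
$\tilde\uu\in\Xh$ with
\begin{equation}
  \label{eq:tolerance}
  \|\tilde\uu-\uu\|_\alpha\le\varepsilon_0\|\uu\|_\alpha.
\end{equation}
Its cost is the number of arithmetic operations, including any set-up. A
preconditioner for $K_\alpha$ with uniform eigenvalue bounds gives such
a solver after a bounded number of iterations.

For comparison we recall why the three-field system of
\citep{Rhebergen:2015} is easy when the coefficients are constant. Its
velocity block does not contain $\alpha$. By inf-sup stability and
$\zeta^{-1}\le3$, its pressure Schur complement is spectrally equivalent
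to
\[
  \|p+p_c\|^2+k\|\nabla p\|^2+\zeta^{-1}\|p\|^2 .
\]
This form is block diagonal in the variables $p+p_c$ and $p$, which is
the total pressure argument of \citet{Lee:2017}. On a shape-regular mesh
every block is, cell by cell, spectrally equivalent to a diagonally
dominant matrix \citep{Boman:2008}. Such matrices have randomised
preconditioners of cost $O(N\log^3N)$ \citep{Kyng:2016}. The essential
difference from \eqref{eq:system} is that the three-field system
penalises only the projection of $\dv\uu$ onto $M_h$.

\section{Trusses in tetrahedral meshes}
\label{s:trusses}

We now build patches of cells on which the condition $\dv\vv=0$ enforces
prescribed linear relations. The quantities to be related are attached
to edges. For an edge with midpoint $\pa$ and end points $\pa_\pm$, the
\emph{bend} of a quadratic field $\vv$ is
\begin{equation}
  \label{eq:bend}
  \bs_{\pa}(\vv)=\vv(\pa)-\tfrac12\big(\vv(\pa_+)+\vv(\pa_-)\big).
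\end{equation}
We denote by $\lambda_{\pp}$ the piecewise affine hat function of a
vertex $\pp$.

\subsection{An octahedron that acts as a bar}
\label{ss:bar}

In coordinates $(x,y,z)$, let
\[
  \pa_\pm=(-1,\pm1,0),\quad \pb_\pm=(1,\pm1,0),\quad
  \pc=(0,\tfrac12,0),\quad \pp_\pm=(0,0,\pm1).
\]
Joining $\pc$ to the four corners $\pa_\pm$, $\pb_\pm$ divides the
\emph{base} square $[-1,1]^2\times\{0\}$ into a left, a right, a top and
a bottom triangle. The cones over these triangles from $\pp_+$ and
$\pp_-$ are eight tetrahedra, which fill an octahedron. The edges
$\pa_-\pa_+$ and $\pb_-\pb_+$, with midpoints $\pa$ and $\pb$, are
called its \emph{hinges}.

\begin{lemma}
  \label{lem:bar}
  Every divergence-free quadratic field $\vv$ on this mesh of eight
  cells satisfies
  \begin{equation}
    \label{eq:bar}
    \bs_{\pa}(\vv)\cdot\ee_z=\bs_{\pb}(\vv)\cdot\ee_z.
  \end{equation}
  Conversely, if $\bs,\bs'\in\mathbb{R}^3$ have the same $z$-component,
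  there is a divergence-free quadratic field that equals $(1-y^2)\bs$
  on the first hinge and $(1-y^2)\bs'$ on the second.
\end{lemma}
\begin{proof}
  Let $\vv$ be divergence-free and let $w$ be the restriction of
  $\vv\cdot\ee_z$ to the base. We first show that $w$ is continuously
  differentiable. Let $e$ be an edge from $\pc$ to a corner, and let
  $\nn_\pm$ be normals to the faces spanned by $e$ and $\pp_\pm$.
  Because $\vv$ is continuous, the jump of $\nabla\vv$ across such a
  face has the form $\mathbf{j}_\pm\otimes\nn_\pm$. Its trace is the
  jump of the divergence, so $\mathbf{j}_\pm\cdot\nn_\pm=0$. At a point
  of $e$, let $\mathbf{j}$ be the jump of the derivative of $\vv$ in
  the direction normal to $e$ within the base. It can be computed from
  the cells on either side of the base, so it is a multiple of both
  $\mathbf{j}_+$ and $\mathbf{j}_-$. Hence
  $\mathbf{j}\cdot\nn_\pm=0$. The line through $e$ misses the origin,
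  so the two faces are not coplanar. It follows that $\mathbf{j}$ is
  parallel to $e$. Its $z$-component is therefore zero, and $w\in C^1$.

  The triangulation of the base is symmetric under $x\mapsto-x$, so
  $w^o(x,y)=w(x,y)-w(-x,y)$ is also $C^1$ and piecewise quadratic. On
  the top and bottom triangles it equals polynomials $w_+$ and $w_-$
  that are odd in $x$, and hence lie in the span of $x$ and $xy$. By
  $C^1$ continuity across $\pc\pb_+$ and $\pc\pb_-$, there are constants
  $\beta_\pm$ such that, on the right triangle,
  \[
    w^o=w_++\beta_+\big(y-\tfrac12-\tfrac12x\big)^2
       =w_-+\beta_-\big(y-\tfrac12+\tfrac32x\big)^2 .
  \]
  The coefficients of $y^2$ give $\beta_+=\beta_-$, and those of $x^2$
  give $\beta_+=9\beta_-$. Thus $\beta_\pm=0$ and
  $\partial_y^2w^o(1,y)=0$, which is \eqref{eq:bar}.

  We turn to the converse. The polynomial $(1-y^2)\ee_z$ is
  divergence-free, so we may assume that $\bs$ and $\bs'$ are parallel
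  to the base. For two further vectors $\mathbf{t}_\pm$ parallel to the
  base, put
  \[
    \vv_0=4\lambda_{\pa_+}\lambda_{\pa_-}\bs
         +4\lambda_{\pb_+}\lambda_{\pb_-}\bs'
         +\lambda_{\pa_+}\lambda_{\pb_+}\mathbf{t}_+
         +\lambda_{\pa_-}\lambda_{\pb_-}\mathbf{t}_- .
  \]
  This field has the required values on the hinges. Only one of its
  terms is nonzero on any cell, and its divergence vanishes at $\pc$. On
  the top triangle the divergence equals
  $\mathbf{t}_+\cdot\nabla\lambda_{\pb_+}$ at $\pa_+$ and
  $\mathbf{t}_+\cdot\nabla\lambda_{\pa_+}$ at $\pb_+$, and these two
  values can be prescribed freely. The same is true on the bottom
  triangle. We choose $\mathbf{t}_\pm$ so that $\dv\vv_0$ is continuous
  on the base.

  On the four cells in $z\ge0$ we add fields $z\bxi$, with $\bxi$
  continuous and piecewise affine. They vanish on the base and satisfy
  \[
    \dv(z\bxi)=\bxi\cdot\ee_z+z\,\dv\bxi .
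  \]
  Taking first $\bxi=-(\dv\vv_0)\ee_z$ on the base leaves a divergence
  that is a constant multiple of $z$ on each cell. We then take
  $\bxi=\lambda_{\pa_+}\bxi_1+\lambda_{\pb_-}\bxi_2$, with constant
  vectors $\bxi_1,\bxi_2$ parallel to the base. The first term is
  supported on the left and top cells, and the second on the right and
  bottom cells. In each case the two gradients of the hat function
  within the base are normal to $\pc\pa_-$ and $\pc\pb_+$. They are
  independent because $\pc$ is not on the diagonal $\pa_-\pb_+$. Hence
  $\dv\bxi$ can take any four values, and the remaining divergence can
  be cancelled. The cells in $z\le0$ are treated in the same way.
\end{proof}

\subsection{Cells that impose no relation}
\label{ss:free}

The space between the octahedra must be meshed without adding unwanted
relations. Suppose that some cells of a mesh are marked as \emph{free},
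and that any two of them are joined by a chain of free cells with common
faces. We refine the free cells in three steps:
\begin{enumerate}
\item split every face shared by two free cells into three at its
  barycentre;
\item cone the boundary of every free cell from the barycentre of the
  cell;
\item split every resulting tetrahedron into four at its barycentre.
\end{enumerate}
The refined mesh is conforming. Unmarked cells and boundary faces are
unchanged.

\begin{lemma}
  \label{lem:free}
  Let $r$ be piecewise affine, and possibly discontinuous, on the
  refined free region, with integral zero. Then $r=\dv\vv$ for a
  quadratic field $\vv$ that vanishes on the boundary of that region.
\end{lemma}
\begin{proof}
  We subtract divergences from $r$ until nothing remains. Let $\pp$ be
  the barycentre of a split face and $\pc$ that of a free cell, with hat
  functions taken on the mesh of step~2. The field $\lambda_{\pp}\nn$,
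  with $\nn$ normal to the face, has nonzero flux through that face and
  vanishes on all other faces of the original mesh. By connectedness we
  may thus assume that $r$ has zero integral on each free cell.

  The integrals of $\dv(\lambda_{\pc}\bxi)$ over the four cones with
  apex $\pc$ sum to zero, and they all vanish only if the constant
  vector $\bxi$ does. They therefore take all values with zero sum, and
  we may assume that $r$ has zero integral on each cone. If a cone is
  split into three, the field $\lambda_{\pc}\lambda_{\pp}\bxi$, with
  $\bxi$ parallel to the split face, vanishes on the boundary of the
  cone and has divergence $\lambda_{\pc}\,\bxi\cdot\nabla\lambda_{\pp}$.
  The same argument, now with two parameters and three integrals, shows
  that we may assume that $r$ has zero integral on each tetrahedron of
  step~2.

  The last step is a case of a theorem of \citet{Guzman:2018}, and has a
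  short proof. Let $\lambda$ be the hat function of the barycentre of
  such a tetrahedron. The quadratic fields that vanish on its boundary
  are $\lambda\bxi$, with $\bxi$ continuous and piecewise affine. They
  form a space of dimension $15$, as do the piecewise affine functions
  with zero integral. If $\dv(\lambda\bxi)=0$, then at each outer vertex
  $\bxi$ is orthogonal to three independent values of $\nabla\lambda$,
  and so is zero. Then $\bxi=\lambda\bxi_0$ with
  $\bxi_0\cdot\nabla\lambda=0$ on all four cells, whence $\bxi_0=0$. The
  divergence is thus injective between the two spaces, and hence
  surjective.
\end{proof}

\subsection{Tiles that apply a matrix}
\label{ss:tiles}

A \emph{gate} is a $1\times1$ or $2\times2$ matrix with entries
$0,\pm1$. Its \emph{tile} is the unit cube in the first case, and one of
the boxes $[0,1]\times[0,2]\times[0,1]$ and
$[0,1]\times[0,1]\times[0,2]$ in the second. The unit squares in the
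face $x_1=0$ are the inputs, and those in the face $x_1=1$ are the
outputs. Each of these squares carries a \emph{terminal} $\pa$ and a
\emph{reference terminal} $\pa'$, at the positions
$(\frac12,\frac13)$ and $(\frac12,\frac23)$ in its coordinates
$(x_2,x_3)$.

Write $\bar\pa=(a_1,a_2)$ for the horizontal projection of a point. A
\emph{truss} is a finite set of non-vertical segments, the bars, that
meet only at common end points, the joints. We require that the
projections of bars with a common joint leave it in different
directions; opposite directions are allowed. A \emph{motion} assigns a
vector $\dd_{\pa}\in\mathbb{R}^2$ to each joint so that
\begin{equation}
  \label{eq:motion}
  (\dd_{\pa}-\dd_{\pb})\cdot(\bar\pa-\bar\pb)=0
  \qquad\text{for every bar }\pa\pb .
\end{equation}
The \emph{signal} of a motion on an input or output square is the first
component of $\dd_{\pa}-\dd_{\pa'}$.

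\begin{lemma}
  \label{lem:truss}
  For every gate $L$ there is a truss in its tile with the following
  properties. It meets the boundary only at the terminals and reference
  terminals, each of which ends a single bar parallel to $\ee_1$. The
  signals of every motion satisfy
  $\sigma_{\rm out}=L\sigma_{\rm in}$. Conversely, any signals with this
  property belong to a motion that equals $(\sigma,0)$ at the terminal
  of a square with signal $\sigma$, and is zero at the reference
  terminals.
\end{lemma}
\begin{proof}
  A \emph{body} consists of a bar and any number of further joints, the
  pins, each joined to both ends of the bar and not collinear with it in
  projection. Its motions are exactly the infinitesimal rigid motions
  $(c_1-\theta x_2,\,c_2+\theta x_1)$. Their first component is an
  arbitrary affine function $\varphi$ of the ordinate $x_2$. A
  \emph{link} at ordinate $y$ is a bar parallel to $\ee_1$ in the plane
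  $x_2=y$ that joins a pin to a pin of another body, or to a terminal of
  either kind. It equates the first components at its ends and imposes
  nothing else.

  Any finite network of bodies and links, with ordinates inside the tile
  and at most one link at each terminal, is realised by a truss. To see
  this, place the links as short disjoint segments whose pins are
  interior points with distinct projections. Then choose the two
  remaining joints of each body in the interior of the tile. An unwanted
  intersection, or a degeneracy in the projection, occurs only for a set
  of choices of measure zero.

  Take one body as the ground and link it to all reference terminals.
  Subtracting its rigid motion from the whole truss changes no signal,
  since $\bar\pa=\bar\pa'$. We may therefore assume that the ground is
  at rest. For each input take a body linked to the terminal and, at
  another ordinate, to the ground. The value of this body at the
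  ordinate of the terminal is the input signal.

  Given a body with function $\varphi$ and ordinates $y\ne y'$, link a
  new body to it at $y$, and to the ground at an ordinate $y''\ne y$ in
  the closed interval between $y$ and $y'$. The value of the new body at
  $y'$ is
  \[
    \frac{y'-y''}{y-y''}\,\varphi(y),
  \]
  and the factor can be any number in $(-\infty,0]$. A chain of two or
  three such levers thus multiplies a value by any real number and
  delivers it at any ordinate. For output $i$, at ordinate $y$, deliver
  $2L_{i1}\sigma_{{\rm in},1}$ at $y-\frac14$ and
  $2L_{i2}\sigma_{{\rm in},2}$ at $y+\frac14$, the latter being zero for
  a $1\times1$ gate. A body linked to these two values has the value
  $(L\sigma_{\rm in})_i$ at $y$, and we link it to the output terminal.

  Every motion now satisfies $\sigma_{\rm out}=L\sigma_{\rm in}$. Each
  body other than the ground was introduced with exactly two links, at
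  distinct ordinates, to earlier bodies or to an input terminal. Its
  function can therefore be found for any inputs, which proves the
  converse.
\end{proof}

Fix one such truss for each gate and tile shape. We also admit an
\emph{empty} unit tile, which has no truss. To turn these finitely many
trusses into meshes, attach to each joint $\pa$ the vertical hinge from
$\pa-\delta\ee_3$ to $\pa+\delta\ee_3$. Replace each bar $\pa\pb$ by the
image of the octahedron of Section~\ref{ss:bar} under
\begin{equation}
  \label{eq:affine}
  (x,y,z)\mapsto\tfrac12(\pa+\pb)+\tfrac12x(\pb-\pa)
  +\delta y\,\ee_3+\delta z\,\nn ,
\end{equation}
where $\nn$ is a horizontal unit normal to the bar. This image projects
onto a thin rhombus with diagonal $\bar\pa\bar\pb$, and the points above
the ends of that diagonal are the two hinges. For a sufficiently small
$\delta$, common to all tiles, the octahedra thus meet one another and
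the boundary of the tile only in hinges.

Triangulate all input and output squares by translates of one
triangulation that contains the two hinges and leaves the sides of the
square whole. Cut the other unit squares of the boundary along a
diagonal, again consistently under translation. Every finite geometric
simplicial complex in $\mathbb{R}^3$ is a subcomplex of a geometric
triangulation of $\mathbb{R}^3$ \citep[\S I.2]{Bing:1983}. The boundary
triangles and the cells of the octahedra therefore extend, without
subdivision, to a mesh of the tile.

Mark the added cells as free. Any two of them are joined by a path in
the open tile that avoids the hinges. The surface of an octahedron
without its hinges is connected, so the path can be diverted around the
octahedra. It can then be perturbed to miss all edges. The free cells
are thus connected through faces, and we refine them as in
Section~\ref{ss:free}. Every cell of the resulting mesh has a vertex in
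the interior of the tile.

For a quadratic field $\vv$ on the tile, define the signal on an input
or output square as
\begin{equation}
  \label{eq:signal}
  \sigma(\vv)=\big(\bs_{\pa}(\vv)-\bs_{\pa'}(\vv)\big)\cdot\ee_2 .
\end{equation}
The \emph{standard trace} of a set of signals is the boundary field that
has the nodal value $\sigma\ee_2$ at the terminal of a square with
signal $\sigma$, and is zero at all other boundary nodes. It reproduces
the given signals and is tangential to the boundary.

\begin{lemma}
  \label{lem:tile}
  On the tile of a gate $L$, every quadratic field satisfies
  \begin{equation}
    \label{eq:tile-lower}
    |\sigma_{\rm in}|+|\sigma_{\rm out}|\lesssim\|\nabla\vv\|,\qquad
    |\sigma_{\rm out}-L\sigma_{\rm in}|\lesssim\|\dv\vv\| .
  \end{equation}
  Conversely, the standard trace of any signals extends to a quadratic
  field whose divergence is orthogonal to all continuous, piecewise
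  affine functions and for which
  \begin{equation}
    \label{eq:tile-upper}
    \|\nabla\vv\|\lesssim|\sigma_{\rm in}|+|\sigma_{\rm out}|,\qquad
    \|\dv\vv\|\lesssim|\sigma_{\rm out}-L\sigma_{\rm in}| .
  \end{equation}
  On the empty tile the standard trace has a divergence-free extension
  that satisfies the first bound in \eqref{eq:tile-upper}.
\end{lemma}
\begin{proof}
  If $J$ is the linear part of \eqref{eq:affine}, the transformation
  $\vv=J\hat\vv$ preserves the divergence, and
  $\vv\cdot\nn=\delta\,\hat\vv\cdot\ee_z$. Relation \eqref{eq:bar}
  becomes $(\bs_{\pa}-\bs_{\pb})\cdot\nn=0$. This is \eqref{eq:motion}
  for the rotated bends
  $\dd_{\pa}=(\bs_{\pa}\cdot\ee_2,\,-\bs_{\pa}\cdot\ee_1)$, whose
  signals are \eqref{eq:signal}. By Lemma~\ref{lem:truss}, the linear
  map $\vv\mapsto\sigma_{\rm out}-L\sigma_{\rm in}$ vanishes on
  divergence-free fields. The signals themselves vanish on constant
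  fields. Both bounds in \eqref{eq:tile-lower} follow, because there are
  finitely many tiles and the spaces are finite dimensional.

  Suppose next that the given signals satisfy
  $\sigma_{\rm out}=L\sigma_{\rm in}$. Lemma~\ref{lem:truss} provides a
  motion, and hence a horizontal bend at each hinge. By
  Lemma~\ref{lem:bar} these bends extend to divergence-free fields on
  the octahedra. On the hinges these fields agree with one another and
  with the standard trace. Set all remaining nodal values to zero. The
  divergence of the resulting field is supported in the free region, and
  its integral is zero since the trace is tangential.
  Lemma~\ref{lem:free} removes it. Doing this for a basis of inputs
  gives a divergence-free extension $E_0\sigma_{\rm in}$, with $E_0$
  linear. The same argument covers the empty tile.

  Finally, let $r$ be continuous and piecewise affine, and orthogonal to
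  the divergence of every quadratic field with zero trace. Testing with
  $\lambda_{\pp}\lambda_{\pp'}(\pp'-\pp)$, for an edge $\pp\pp'$ with
  $\pp$ interior, gives $r(\pp)=r(\pp')$. Each cell has an interior
  vertex, so $r$ is constant. By duality, any field with tangential
  trace can be corrected in the interior so that its divergence is
  orthogonal to all continuous, piecewise affine functions. Let
  $E_1\rho$ be such an extension, linear in $\rho$, of the standard
  trace with zero input and output $\rho$. Then
  $\vv=E_0\sigma_{\rm in}+E_1(\sigma_{\rm out}-L\sigma_{\rm in})$
  satisfies \eqref{eq:tile-upper}.
\end{proof}

\section{Embedding a matrix in the two-field system}
\label{s:embedding}

Tiles placed side by side pass signals in the direction $\ee_1$. We
arrange them so that they multiply a vector by a given matrix.

\subsection{Construction}
\label{ss:construction}

Consider an $n\times n'$ array of \emph{lanes}, where $n'=n$ or $n'=1$.
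A \emph{layer} partitions the lanes into single lanes and adjacent
pairs, and applies a gate to each part. A \emph{circuit} is a sequence
of $T=n-1$ layers $L_1,\dots,L_T$ in which $L_1$ applies the gate $1$ to
$q$ chosen lanes and the gate $0$ to the others. We identify
$\mathbb{R}^q$ with the vectors supported on the chosen lanes, and write
$\Phi_{t,s}=L_t\cdots L_{s+1}$, with $\Phi_{t,t}=I$. The circuit
\emph{computes} the $q\times q$ matrix $A$ if $\Phi_{T,0}x=Ax$ for all
$x\in\mathbb{R}^q$.

A \emph{state} is a sequence $\sigma=(\sigma^0,\dots,\sigma^{T-1})$ of
vectors of lane values, with $\sigma^0\in\mathbb{R}^q$. We put
$\sigma^T=0$ and define the residual
\begin{equation}
  \label{eq:residual}
  (B\sigma)^t=\sigma^t-L_t\sigma^{t-1},\qquad 1\le t\le T .
\end{equation}
By induction,
\begin{equation}
  \label{eq:duhamel}
  \sigma^t=\Phi_{t,0}\sigma^0+\sum_{s=1}^t\Phi_{t,s}(B\sigma)^s .
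\end{equation}

To obtain a mesh, scale the tiles by $h=1/n$. Fill the slice
$th\le x_1\le(t+1)h$ of the box $[0,1]^2\times[0,n'h]$ with the tiles of
$L_t$, and the slice $0\le x_1\le h$ with empty tiles. If $n'=n$ this
gives a shape-regular, quasi-uniform mesh of $\Omega$ with
$n^3\le N\lesssim n^3$.

If $n'=1$ we take $n$ to be a power of two, and fill the rest of
$\Omega$ with one sheet of cubes of each of the sides
$h,2h,4h,\dots,1/2$. The top face of each cube is cut along a diagonal,
and its bottom face inherits the triangles below it. Each side face is
coned from its centre, and the cube is then coned from its centre. This
gives a shape-regular, graded mesh with $N\lesssim n^2$. In both cases
the constants of the mesh are absolute, and every cell has a vertex in
the interior of $\Omega$.

For $\vv\in\Xh$, let $S\vv$ be the state in which $\sigma^t$ consists of
the signals \eqref{eq:signal} on the plane $x_1=(t+1)h$. For $t=0$ only
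the chosen lanes are recorded. The convention $\sigma^T=0$ agrees with
the boundary condition on $x_1=1$. Each row of $S$ has at most six
nonzeros.

We call a square matrix \emph{3-sparse} if its entries are $0,\pm1$ and
it has at most three nonzeros in each row and column. Every integer
system can be brought to this form (Appendix~\ref{ap:sparse}).

\begin{lemma}
  \label{lem:layout}
  Every 3-sparse matrix of order $q$ is computed by a circuit with
  $n'=n$ and $T=3T_0$, where $q^{1/2}\le T_0\lesssim q^{1/2}$, such that
  $|\Phi_{t,s}|\le4$ for all $s\le t$, and $L_t=I$ for $1<t\le T_0$ and
  for $t>2T_0$. The circuit can be found in $O(q^{3/2})$ operations.
\end{lemma}
\begin{proof}
  Work in a $w\times w$ block of lanes that contains the chosen ones,
  where $w$ is the least even integer with $w^2\ge4q$. Any permutation
  of the block is effected by $3w$ layers of adjacent exchanges
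  \citep{Alon:1994}. Indeed, an edge colouring of a bipartite graph
  factors it into permutations within rows, within columns and within
  rows again, and odd-even transposition performs each of these in $w$
  layers. This takes $O(w^3)$ operations.

  Two layers of gates $(s,s')\mapsto(s,s)$, each preceded by a
  permutation, produce four copies of every $x_j$. One layer of
  $1\times1$ gates turns these into the nonzero products $A_{ij}x_j$ and
  zeros. Two layers of gates $(s,s')\mapsto(s+s',0)$, each preceded by a
  permutation, form the row sums, and a fifth permutation returns these
  to the chosen lanes. This uses $T_0=15w+5$ layers. Four of them have
  norm $\sqrt2$ and the others have norm at most one. We place them in
  the middle third of the circuit.
\end{proof}

\subsection{Analysis}
\label{ss:analysis}

We first compare fields with states, then eliminate all of the state
except $\sigma^0$, and finally pass to the solution operator.

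\begin{lemma}
  \label{lem:circuit}
  On the mesh of any circuit, every $\vv\in\Xh$ satisfies
  \begin{equation}
    \label{eq:circuit-lower}
    h|S\vv|^2\lesssim\|\nabla\vv\|^2,\qquad
    h|BS\vv|^2\lesssim\|\dv\vv\|^2 .
  \end{equation}
  For every state $\sigma$ there is a $\vv\in\Xh$ with $S\vv=\sigma$,
  $G\vv=0$ and
  \begin{equation}
    \label{eq:circuit-upper}
    \|\nabla\vv\|^2\lesssim h|\sigma|^2,\qquad
    \|\dv\vv\|^2\lesssim h|B\sigma|^2 .
  \end{equation}
\end{lemma}
\begin{proof}
  Scaling a tile by $h$, with the nodal values fixed, multiplies
  $\|\nabla\vv\|^2$ and $\|\dv\vv\|^2$ by $h$. Summing the squares of
  \eqref{eq:tile-lower} over the tiles gives \eqref{eq:circuit-lower}.
  Given $\sigma$, assign the signal zero to all squares that the state
  does not record, and use the extension of Lemma~\ref{lem:tile} in each
  tile. The standard traces agree between neighbouring tiles and vanish
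  on the boundary of the tiled box. Extension by zero thus gives a field
  in $\Xh$, and its properties follow tile by tile.
\end{proof}

\begin{lemma}
  \label{lem:inputs}
  Let $A$ be 3-sparse, take the mesh of the circuit in
  Lemma~\ref{lem:layout}, and let $R\vv=(S\vv)^0\in\mathbb{R}^q$. Every
  $\vv\in\Xh$ satisfies
  \begin{equation}
    \label{eq:inputs-lower}
    h|AR\vv|\lesssim\|\dv\vv\|,\qquad
    |R\vv|\lesssim\|\nabla\vv\|+h^{-1}\|\dv\vv\| .
  \end{equation}
  The term $\|\nabla\vv\|$ can be omitted if the support of $\vv$ has
  diameter less than $1/4$. For every $x\in\mathbb{R}^q$ there is a
  $\vv_x\in\Xh$ with
  \begin{equation}
    \label{eq:inputs-upper}
    R\vv_x=x,\quad G\vv_x=0,\quad\|\nabla\vv_x\|\lesssim|x|,\quad
    \|\dv\vv_x\|\lesssim h|Ax| .
  \end{equation}
\end{lemma}
\begin{proof}
  Note that $1/4<hT_0<1/3$. Let $\sigma=S\vv$ and $x=\sigma^0$. Since
  $\sigma^T=0$, formula \eqref{eq:duhamel} gives
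  $|Ax|^2\le16T|B\sigma|^2$. With \eqref{eq:circuit-lower} this is the
  first bound. For $1\le t\le T_0$ the same formula reads
  $\sigma^t=x+\sum_{s\le t}(B\sigma)^s$, so that
  \begin{equation}
    \label{eq:wire}
    |x|^2\le2|\sigma^t|^2+2T_0|B\sigma|^2 .
  \end{equation}
  Averaging over these $t$ and using \eqref{eq:circuit-lower} gives the
  second bound. A support of diameter less than $1/4$ cannot meet both
  of the planes that carry $\sigma^0$ and $\sigma^{T_0}$. In that case
  either $x=0$, or \eqref{eq:wire} holds with $\sigma^t=0$.

  Given $x$, put $\sigma^t=\theta_t\Phi_{t,0}x$ with
  $\theta_t=\min\{1,(T-t)/T_0\}$. Then $|\sigma|^2\le16T|x|^2$. The
  residual is $-Ax/T_0$ for $t>2T_0$ and zero otherwise, so
  $|B\sigma|^2=|Ax|^2/T_0$. Lemma~\ref{lem:circuit} now provides
  $\vv_x$.
\end{proof}

The next lemma is a fictitious space argument of a standard kind, with
an allowance for inexact solves.

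\begin{lemma}
  \label{lem:transfer}
  Let $M$ be symmetric positive definite, let $P$ be a linear map on
  $\Xh$, and let $C\ge1$. Suppose that $|P\vv|_M^2\le C\|\vv\|_\alpha^2$
  for all $\vv\in\Xh$, and that for every $x$ there is a $\vv\in\Xh$
  with $P\vv=x$, $G\vv=0$ and $\|\vv\|_\alpha^2\le C|x|_M^2$. Define
  $Zy=P\uu$, where $\uu$ is the velocity for the load $P^Ty$. Then $Z$
  is symmetric and
  \begin{equation}
    \label{eq:transfer}
    C^{-1}M^{-1}\le Z\le CM^{-1} .
  \end{equation}
  Moreover, let $\frac12M\le M_0\le M$, and consider the iteration
  $x\leftarrow x+C^{-1}P\tilde\uu$ for a system $M_0x=y_0$, where
  $\tilde\uu$ is returned for the load $P^T(y_0-M_0x)$ by a solver with
  tolerance $\varepsilon_0\le1/(4C^2)$. Each step multiplies the
  $M_0$-norm of the error by at most $1-1/(4C^2)$.
\end{lemma}
\begin{proof}
  Symmetry is inherited from \eqref{eq:system}. Testing that system with
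  $(\uu,-p)$ gives $\|\uu\|_\alpha^2+c(p,p)=y^TZy$. Hence
  \[
    \|\uu\|_\alpha^2\le y^TZy\le|y|_{M^{-1}}|P\uu|_M
    \le C^{1/2}|y|_{M^{-1}}\|\uu\|_\alpha .
  \]
  This yields $\|\uu\|_\alpha\le C^{1/2}|y|_{M^{-1}}$ and the upper
  bound. For the lower bound, test with the field $\vv$ that belongs to
  $x=M^{-1}y$. Since $G\vv=0$,
  \[
    |y|_{M^{-1}}^2=y^TP\vv=a_\alpha(\uu,\vv)
    \le(y^TZy)^{1/2}\,C^{1/2}|y|_{M^{-1}} .
  \]

  If $e$ is the error in the iteration, then $y=M_0e$, and the new error
  is
  \[
    (I-C^{-1}ZM_0)e-C^{-1}P(\tilde\uu-\uu) .
  \]
  The matrix $ZM_0$ is self-adjoint in the $M_0$ inner product and its
  spectrum lies in $[1/(2C),C]$. The first term thus has norm at most
  $(1-1/(2C^2))|e|_{M_0}$. By \eqref{eq:tolerance}, the second has norm
  at most
  $C^{-1/2}\varepsilon_0\|\uu\|_\alpha\le\varepsilon_0|y|_{M^{-1}}
  \le\varepsilon_0|e|_{M_0}$.
\end{proof}

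We can now state the main result.

\begin{theorem}
  \label{thm:embedding}
  There is an absolute constant $C$ with the following property. For
  every 3-sparse matrix $A$ of order $q$ one can construct, in
  $O(q^{3/2})$ operations, a tetrahedral mesh of the unit cube with
  $N\le Cq^{3/2}$ cells and a matrix $R:\Xh\to\mathbb{R}^q$ with at most
  six nonzeros per row. The mesh is shape-regular and quasi-uniform with
  absolute constants, and its size $h$ is comparable to $q^{-1/2}$. For
  all $k\ge0$ and $\alpha\ge h^{-2}$, the map $Z:y\mapsto R\uu$, where
  $\uu$ is the velocity for the load $R^Ty$, satisfies
  \begin{equation}
    \label{eq:main}
    C^{-1}\big(I+\alpha h^2A^TA\big)^{-1}\le Z
    \le C\big(I+\alpha h^2A^TA\big)^{-1} .
  \end{equation}
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:inputs}, \eqref{eq:korn} and $\alpha\ge h^{-2}$, the
  hypotheses of Lemma~\ref{lem:transfer} hold with $P=R$,
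  $M=I+\alpha h^2A^TA$ and an absolute constant.
\end{proof}

\section{Consequences for solvers}
\label{s:solvers}

Theorem~\ref{thm:embedding} says that a two-field solver is a
preconditioner for arbitrary 3-sparse normal equations. We first turn
this into reductions from general systems, and then give two results
that involve no comparison with other problems. In what follows
$\varepsilon_0$ is a sufficiently small absolute constant, and
$0<\varepsilon<1/2$.

\subsection{Sparse systems}
\label{ss:sparse}

\begin{theorem}
  \label{thm:sparse}
  Let $A$ be a nonsingular integer matrix with $m$ nonzeros, each of
  modulus at most $U\ge2$, and let $\kappa$ be a given upper bound for
  its condition number. Then $Ax=b$ can be solved to relative error
  $\varepsilon$ with $O(\log(mU\kappa/\varepsilon))$ calls to a solver
  with tolerance $\varepsilon_0$, and $O(N)$ further operations per
  call. All calls use one shape-regular, quasi-uniform mesh of the unit
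  cube and one value of $\alpha$, with
  \[
    N\lesssim(m\log U)^{3/2},\qquad\alpha\le(mU\kappa)^{O(1)} .
  \]
\end{theorem}
\begin{proof}
  By Lemma~\ref{lem:threesparse} it is enough to solve a 3-sparse system
  $A'x'=b'$ of order $O(m\log U)$ to relative error
  $\varepsilon/(mU)^{O(1)}$, where $|A'^{-1}|\le\kappa'$ and
  $1\le\kappa'\le(mU)^{O(1)}\kappa$. Take the mesh of
  Theorem~\ref{thm:embedding} for $A'$ and set
  \begin{equation}
    \label{eq:alpha}
    \alpha=(\kappa'/h)^2,\qquad M_0=\alpha h^2A'^TA',\qquad M=I+M_0 .
  \end{equation}
  Then $M_0\ge I$, so $\frac12M\le M_0\le M$. Apply the iteration of
  Lemma~\ref{lem:transfer} to $M_0x'=\alpha h^2A'^Tb'$, starting from
  zero. It converges at an absolute rate in the $M_0$-norm. Passing to
  the Euclidean norm increases the relative error by a factor of at most
  $|A'||A'^{-1}|\le3\kappa'$.
\end{proof}

Suppose that $U$, $\kappa$ and $1/\varepsilon$ are polynomial in $m$. A
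solver of cost $N^{\gamma}\log^{O(1)}(N\alpha)$, with $\gamma\ge1$, then
solves $Ax=b$ in $m^{3\gamma/2}\log^{O(1)}m$ operations. This is
subquadratic whenever $\gamma<4/3$, and an optimal solver would give the
exponent $3/2$. Conjugate gradients need $O(m^2)$ operations in exact
arithmetic, and we know of no general method with a smaller exponent;
the bounds of \citep{Peng:2021,Nie:2022} for the bit complexity are
larger. On the other side, nested dissection on our meshes costs
$O(N^2)$ for every $\alpha$, or $N^{2\omega/3+o(1)}$ with fast matrix
multiplication of exponent $\omega$ (see \citep{Kyng:2018}). The latter
would meet the threshold $4/3$ if $\omega=2$.

Even a mild power of $\alpha$ would have consequences. Preconditioning
$K_\alpha$ by a vector Laplacian leads to $O(\alpha^{1/2})$ iterations.
For a 3-sparse matrix of order $q$ with $|A^{-1}|\le q$, the choice
\eqref{eq:alpha} gives $\alpha\lesssim q^3$. A solver of cost
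$O(N\alpha^{\beta})$ with $\beta<1/6$ would thus already be subquadratic
for all such systems.

\subsection{Dense systems}
\label{ss:dense}

If the mesh may be graded, a dense matrix can be embedded with a bounded
number of cells per entry.

\begin{theorem}
  \label{thm:dense}
  Let $A$ be a nonsingular matrix of order $q\ge2$ with entries
  $0,\pm1$, and let $\kappa$ be a given upper bound for its condition
  number. Then $Ax=b$ can be solved to relative error $\varepsilon$ with
  $O(\log(q\kappa/\varepsilon))$ calls to a solver with tolerance
  $\varepsilon_0$, and $O(q^2)$ further operations per call. All calls
  use one shape-regular, graded mesh of the unit cube and one value of
  $\alpha$, with $N\lesssim q^2$ and $\alpha\lesssim\kappa^2q^6$.
\end{theorem}
\begin{proof}
  Take $n'=1$, and let $n$ be the least power of two with $n\ge2q+2$.
  After the first layer, lanes $1,\dots,q$ hold $x_1,\dots,x_q$, and the
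  next $q$ lanes hold accumulators $y_1=\dots=y_q=0$. In $2q-1$ layers
  of adjacent exchanges the two groups pass through each other, and each
  $x_j$ meets each $y_i$ exactly once. At that meeting we use the gate
  \[
    (x_j,y_i)\mapsto(y_i+A_{ij}x_j,\;x_j) .
  \]
  One more layer sets all but the first $q$ lanes to zero, and any
  remaining layers are identities. The circuit computes $A$. Each
  $\Phi_{t,s}$ has entries $0,\pm1$, so $|\Phi_{t,s}|\le n$.

  Since $|A|\ge1$, we have $|A^{-1}|\le\kappa$. Formula
  \eqref{eq:duhamel} with $t=T$ gives
  $|\sigma^0|\le\kappa n^{3/2}|B\sigma|$ for every state. Using the
  formula again for each $t$ gives $|\sigma|\le2\kappa n^3|B\sigma|$.
  Set
  \[
    \alpha=4\kappa^2n^6,\qquad M_0=h\alpha B^TB,\qquad M=hI+M_0 ,
  \]
  so that $\frac12M\le M_0\le M$. By Lemma~\ref{lem:circuit} and
  \eqref{eq:korn}, Lemma~\ref{lem:transfer} applies with $P=S$ and an
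  absolute constant.

  Let $\rho$ have the component $-b$ at $t=T$ and zero at all other $t$.
  The state $\sigma^t=\Phi_{t,0}A^{-1}b$, $t<T$, satisfies
  $B\sigma=\rho$, and so is the solution of
  $M_0\sigma=h\alpha B^T\rho$. It has $\sigma^0=A^{-1}b$ and
  $|\sigma|\le n^{3/2}|\sigma^0|$. As $|B|\lesssim1$, the iteration of
  Lemma~\ref{lem:transfer} finds $\sigma^0$ to relative error
  $\varepsilon$ in $O(\log(q\kappa/\varepsilon))$ steps.
\end{proof}

A two-field solver of cost $N\log^{O(1)}(N\alpha)$ on shape-regular
meshes would therefore solve every polynomially conditioned system of
this kind at the cost of reading its matrix, up to logarithmic factors.

\subsection{Subspace correction and the inf-sup constant}
\label{ss:unconditional}

The first unconditional result shows that the local splitting of the
kernel required in \citep{Schoberl:1999,Lee:2007} can fail for every
coarse space of moderate dimension, even one that depends on $\alpha$.

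\begin{theorem}
  \label{thm:schwarz}
  There are an absolute constant $c>0$ and shape-regular, quasi-uniform
  meshes of the unit cube, with $N\to\infty$, on which the following
  holds. For every $\alpha>0$ and every subspace $V_0\subset\Xh$ of
  dimension less than $cN^{2/3}$ there is a nonzero $\mathbf{w}\in\Xh$
  that is $a_\alpha$-orthogonal to $V_0$ and satisfies
  \[
    |a_\alpha(\mathbf{w},\vv)|\lesssim(\alpha h^2)^{-1/2}
    \|\mathbf{w}\|_\alpha\|\vv\|_\alpha
  \]
  for all $\vv\in\Xh$ whose support has diameter less than $1/4$.
\end{theorem}
\begin{proof}
  Use Lemma~\ref{lem:inputs} with $A=0$, and choose $c$ so that
  $cN^{2/3}\le q$. There is a unit vector $x$ orthogonal to $RV_0$.
  Define $\mathbf{w}$ by $a_\alpha(\mathbf{w},\vv)=x^TR\vv$ for all
  $\vv\in\Xh$. It is orthogonal to $V_0$. The field $\vv_x$ of
  \eqref{eq:inputs-upper} is divergence-free, so
  $1=a_\alpha(\mathbf{w},\vv_x)\lesssim\|\mathbf{w}\|_\alpha$. If $\vv$
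  has support of diameter less than $1/4$, then
  $|a_\alpha(\mathbf{w},\vv)|\le|R\vv|\lesssim h^{-1}\|\dv\vv\|
  \le(\alpha h^2)^{-1/2}\|\vv\|_\alpha$.
\end{proof}

Consider a sweep of $J$ exact corrections for $K_\alpha$, each in $V_0$
or in a space of fields with such small support. The corrections are
orthogonal projections, so the sweep changes the error $\mathbf{w}$ by
at most $CJ(\alpha h^2)^{-1/2}\|\mathbf{w}\|_\alpha$. On these meshes its
contraction factor tends to one as $\alpha\to\infty$.

The second result concerns the Scott--Vogelius pair $(\Xh,\dv\Xh)$,
whose inf-sup constant
\[
  \beta_h=\min_{0\ne r\in\dv\Xh}\ \max_{0\ne\vv\in\Xh}
  \frac{\int_\Omega r\,\dv\vv\,dx}{\|r\|\,\|\nabla\vv\|}
\]
is positive on every mesh. For elements of degree at least four on
quasi-uniform planar meshes, the constant can be small only if some
vertex is nearly singular \citep{Scott:1985}. No local criterion of this
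kind holds for quadratic tetrahedra.

\begin{theorem}
  \label{thm:infsup}
  There are an absolute constant $c>0$ and shape-regular, quasi-uniform
  meshes of the unit cube, with $N\to\infty$ and with only finitely many
  vertex patches up to translation and scaling, for which
  $\beta_h\lesssim\exp(-cN^{2/3})$.
\end{theorem}
\begin{proof}
  Use Lemma~\ref{lem:inputs} with the nonsingular matrix
  $(Ax)_i=x_i-x_{i-1}-x_{i-2}$, where $x_0=x_{-1}=0$. There are finitely
  many vertex patches because there are finitely many tiles. The vector
  $x=(F_1,\dots,F_q)$ of Fibonacci numbers has $|Ax|=1$, so
  $\|\dv\vv_x\|\lesssim h$. If $\mathbf{z}\in\Xh$ is divergence-free,
  the first bound in \eqref{eq:inputs-lower} gives $R\mathbf{z}=0$. The
  second bound, applied to $\vv_x-\mathbf{z}$, then gives
  $F_q\lesssim\|\nabla(\vv_x-\mathbf{z})\|+1$. Now $\beta_h$ is the
  least nonzero singular value of the divergence, so
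  \[
    \beta_h\min_{\dv\mathbf{z}=0}\|\nabla(\vv_x-\mathbf{z})\|
    \le\|\dv\vv_x\| .
  \]
  For large $q$ we obtain $\beta_h\lesssim h/F_q$, and
  $N^{2/3}\lesssim q$.
\end{proof}

\section{Conclusions}
\label{s:conclusions}

We have shown that the $P^2$--$P^1$ two-field system on tetrahedra can
represent general linear systems when the bulk viscosity is large,
although the material is homogeneous, the domain is a cube and the mesh
is shape-regular. An optimal solver for all such meshes that is uniform
in the bulk viscosity can exist only if general sparse and dense systems
admit much faster algorithms than those now known. The three-field system
of \citep{Rhebergen:2015} has a nearly linear solver on the same meshes.
In this conditional sense, no choice of preconditioner can substitute for
the change of formulation.

The results have definite limits. The meshes contain exact coplanarities
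and symmetries, and their shape constants, though absolute, have not been
computed. We make no claim about a typical mesh, about the meshes used in
\citep{Rhebergen:2015}, or about bounded $\alpha$, for which optimal
solvers exist. Lemma~\ref{lem:bar} relies on the rigidity of $C^1$
quadratic splines and does not carry over to cubic tetrahedra or to
quadratic triangles. Whether those elements admit $\alpha$-uniform
solvers on general meshes is not decided here.

\appendix
\section{Reduction to 3-sparse matrices}
\label{ap:sparse}

This appendix records the elementary reduction used in
Theorem~\ref{thm:sparse}. Reductions of this type are well known; compare
\citep{Kyng:2017}.

\begin{lemma}
  \label{lem:threesparse}
  Let $A$, $m$, $U$ and $\kappa$ be as in Theorem~\ref{thm:sparse}. In
  $O(m\log U)$ operations one can construct a nonsingular 3-sparse
  matrix $A'$ of order $O(m\log U)$ with
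  $|A'^{-1}|\le(mU)^{O(1)}\kappa$, such that the solution of
  $A'(x,z)=(0,b)$ satisfies $Ax=b$ and $|z|\le(mU)^{O(1)}|x|$.
\end{lemma}
\begin{proof}
  Evaluate $Ax$ by the following program. For each nonzero $A_{ij}$,
  form $x_j,2x_j,4x_j,\dots$ up to the leading binary digit of
  $|A_{ij}|$, doubling a variable by adding it to a copy of itself. Add
  the terms selected by the digits, attach the sign, and sum along the
  rows. Each instruction defines a new variable as a signed sum of one
  or two earlier ones. By inserting copies we arrange that no variable
  is read more than twice, and that the outputs are new variables that
  are not read at all. There are $O(m\log U)$ instructions.

  In the graph of this program exactly $|A_{ij}|$ paths lead from $x_j$
  to output $i$, and every variable lies on such a path. Hence at most
  $U$ paths join any two variables. Collect the new variables in $z$.
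  The instructions read $Wz=Fx$, where $W$ is unit lower triangular and
  the entries of $W^{-1}$ have modulus at most $U$. If $Q$ selects the
  outputs, then $A=QW^{-1}F$, and
  \[
    A'=\begin{bmatrix}-F&W\\0&Q\end{bmatrix}
  \]
  is square and 3-sparse. The solution of $A'(x,z)=(b_0,b)$ is
  $x=A^{-1}(b-QW^{-1}b_0)$, $z=W^{-1}(b_0+Fx)$. Both bounds follow,
  since $|A|\ge1$ implies $|A^{-1}|\le\kappa$.
\end{proof}

\end{document}
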